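# Degrees of freedom and risk estimation for high dimensional partially linear varying coefficient models with Gaussian measurement errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct analogues of Mallows' $C_p$ and of generalized cross-validation (GCV) for penalized bias-corrected profile least squares. The errors are Gaussian, the measurement error covariance is known or estimated from replicates, and the penalty is piecewise quadratic, as for the Lasso, SCAD and MCP. The fit is a stationary point, with at most $d$ nonzero coefficients, of an objective with positive restricted curvature, where $d\log(ep/d)=O(n)$. Two traces take the place of the usual degrees of freedom. Given the regression error variance, our $C_p$ estimates the realized mean squared error at the unobserved covariates within $O_P(n^{-1/2})$, for any fixed design and any response of bounded mean square. Differences between sparse fits are estimated more accurately, which gives oracle inequalities under sparse eigenvalue conditions. For Gaussian covariates, our GCV does the same for the generalized mean square error without knowledge of the variance. We also prove that, for penalties singular at zero and a known nonsingular error covariance, no risk estimator is exactly unbiased over an open set of designs and mean vectors.

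**Keywords:** Degrees of freedom, Generalized cross-validation, High dimensionality, Mallows' $C_p$, Measurement error, Variable selection.

**AMS Classification:** 62J07, 62G08

## 1. Introduction

The partially linear varying coefficient errors-in-variables model is

$$Y_i=X_i^\top\beta+Z_i^\top\alpha(T_i)+\varepsilon_i,\qquad W_i=X_i+U_i,\qquad i=1,\dots,n. \tag{1.1}$$

Here $\beta\in\mathbb R^p$ and the function $\alpha(\cdot)$ are unknown. One observes $(Y_i,W_i,Z_i,T_i)$ but not $X_i$, and $U_i$ has covariance $\Sigma_U$. Profile least squares was developed for the error-free model in [8] and corrected for attenuation in [20]. Penalized versions were studied in [24] and, for diverging $p$, by Wang and Xue [19]. For linear models with $p\gg n$, see [5, 11].

To tune such an estimator, or to report its accuracy, one needs an estimate of its loss. Without measurement error this is provided by $C_p$ [12], Stein's unbiased risk estimate [15] and GCV [4]. The required degrees of freedom are known for the Lasso [25, 16] and for concave penalties [21], and the accuracy of Stein's estimate is analyzed in [3]. Wang and Xue [19, Section 3.2] point out that it is hard to define degrees of freedom for their estimator, and they use corrected cross-validation instead, as do [5, 6]. Two things go wrong. The fitted values $X_i^\top\hat\beta$ cannot be observed, and $\hat\beta$ overfits the noise in the design as well as the noise in the response.

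Two lines of work are closest to ours. Criteria for selecting or averaging unpenalized linear measurement error models are shown to be asymptotically optimal in [23, 22]. For convex penalties and observed, centered Gaussian designs, Bellec [1] and Bellec and Shen [2] estimate the out-of-sample error by differentiating the estimator with respect to the design. We borrow this idea, and our second trace is the analogue of one in [2]. Their results do not cover a design whose mean is an arbitrary unknown matrix. Error bounds for such designs are given in [10], but they do not estimate the loss.

Our criterion is simplest for the bias-corrected Lasso in a linear model with known $\Sigma_U$. Let $\mathcal A$ be the selected set, and put

$$A=(W_{\mathcal A}^\top W_{\mathcal A}-n\Sigma_{U,\mathcal{AA}})^{-1},\qquad \mathrm{df}=\operatorname{tr}(W_{\mathcal A}AW_{\mathcal A}^\top),\qquad \gamma=\operatorname{tr}(\Sigma_{U,\mathcal{AA}}A).$$

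Then $\|X(\hat\beta-\beta)\|^2$ is estimated by

$$(1+\gamma)^2\|Y-W\hat\beta\|^2-(\sigma^2+\hat\beta^\top\Sigma_U\hat\beta)\{2(1+\gamma)(n-\mathrm{df})-n\}, \tag{1.2}$$

where $\sigma^2=\operatorname{Var}(\varepsilon_i)$. For $\Sigma_U=0$ this is the classical $C_p$.

We prove exponential error bounds for (1.2) and its extension to (1.1), under Gaussian errors and a restricted curvature condition on the observed objective. The number of selected variables may be proportional to $n$, or $p$ may be much larger than $n$. When $\Sigma_U$ is estimated from replicates, the fit also adapts to the noise in that estimate, and we find the adjustment that this requires. We then obtain a GCV criterion for Gaussian covariates, and oracle inequalities for both criteria. Finally, we show that the exact unbiasedness found in [25, 16] is unattainable under measurement error.

Section 2 defines the criteria and states the theorems. Section 3 concerns implementation, Section 4 gives two examples, and Section 5 discusses limitations. The proofs are in Section 6.

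*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|b\|_0$ counts nonzero entries. We stack the observations into $Y,\varepsilon\in\mathbb R^n$ and $X,W,U\in\mathbb R^{n\times p}$. Positive constants $c,C$ may change from line to line and depend only on the constant $K$ introduced below.

## 2. Methods and results

### 2.1. Penalized bias-corrected profile least squares

We condition on $(Z_i,T_i)_{i\le n}$ throughout. Except under (C5) below, $X$ is nonrandom and $Y=\mu+\varepsilon$ for an arbitrary nonrandom $\mu$, so (1.1) may be misspecified.

We treat two cases together. If $\Sigma_U$ is known, put $\hat\Sigma=\Sigma_U$ and $m=\infty$. Otherwise put $\hat\Sigma=U^{*\top}U^*/m$, where the $m$ rows of $U^*$ are independent copies of $U_i$, independent of the other data. For example, if $W_i$ averages $l\ge2$ replicates with iid Gaussian errors, the rescaled within-subject contrasts provide $m=(l-1)n$ such rows.

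Let $S$ be the $n\times n$ matrix of a linear smoother for the varying coefficient part, such as the local linear smoother of [8, 19]. Put $R=I-S$, $\tilde Y=RY$ and $\tilde W=RW$. For a penalty $P$ and $\kappa\in[0,1]$, consider

$$\frac12\|\tilde Y-\tilde Wb\|^2-\frac{\kappa n}{2}b^\top\hat\Sigma b+n\sum_{j=1}^pP(b_j). \tag{2.1}$$

The estimator of [19] has $\kappa=1$, and the naive estimator has $\kappa=0$.

Suppose that $P''\ge-\varrho$ away from zero. Fix $K\ge1$ and an integer $1\le d\le p$, and let $\mathcal U=\{u\in\mathbb R^p:\|u\|_0\le2d\}$. We call $\hat\beta$ a *regular fit* if it is a stationary point of (2.1) with $\|\hat\beta\|_0\le d$, and

$$\|\tilde Y\|^2\le Kn,\qquad u^\top(\tilde W^\top\tilde W-\kappa n\hat\Sigma)u\ge n(\varrho+K^{-1})\|u\|^2\quad\text{for all }u\in\mathcal U. \tag{2.2}$$

This definition involves only observed quantities. There is at most one regular fit, and Proposition 3.1 gives conditions for its existence. Its loss is

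$$L=\|\mu-X\hat\beta-S(Y-W\hat\beta)\|^2 .$$

Under (1.1), $L=\sum_i[X_i^\top(\hat\beta-\beta)+Z_i^\top\{\hat\alpha(T_i)-\alpha(T_i)\}]^2$, where $\hat\alpha$ is the profile estimator.

### 2.2. Degrees of freedom and the two criteria

Let $\mathcal A$ be the support of $\hat\beta$ and $k=|\mathcal A|$. Let $A$ be the $p\times p$ matrix that vanishes outside $\mathcal A\times\mathcal A$ and has

$$A_{\mathcal{AA}}=\big[\tilde W_{\mathcal A}^\top\tilde W_{\mathcal A}-\kappa n\hat\Sigma_{\mathcal{AA}}+n\operatorname{diag}\{P''(|\hat\beta_j|)\}_{j\in\mathcal A}\big]^{-1},$$

with right derivatives at the knots of $P$. Define

$$r=\tilde Y-\tilde W\hat\beta,\qquad H=\tilde WA\tilde W^\top,\qquad \mathrm{df}=\operatorname{tr}H,\qquad \tilde\gamma=\operatorname{tr}(\hat\Sigma A).$$

The trace $\mathrm{df}$ measures adaptation to the response, and $\tilde\gamma$ measures adaptation to the measurement errors. With $\vartheta=\kappa n/m$, put

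$$\hat\gamma=\frac{\tilde\gamma}{1+\vartheta\tilde\gamma},\qquad \hat q=\frac{\hat\beta^\top\hat\Sigma\hat\beta}{(1+\vartheta\tilde\gamma)^2},\qquad t_1=\operatorname{tr}\{(I-H)R\},\qquad t_2=\operatorname{tr}\{R^\top(I-H)R\}.$$

The denominators equal one when $\Sigma_U$ is known. The proposed criteria are

$$\widehat C=\|r+\hat\gamma R^\top r\|^2+(\sigma^2+\hat q)(n-2t_1-2\hat\gamma t_2), \tag{2.3}$$

$$\mathrm{GCV}=\frac{\|r\|^2}{t_2}+\frac{\mathrm{df}\,\|R^\top r\|^2}{t_2^2}-\hat q . \tag{2.4}$$

For $S=0$ and known $\Sigma_U$, (2.3) reduces to (1.2), and (2.4) reduces to $n\|r\|^2/(n-\mathrm{df})^2-\hat\beta^\top\Sigma_U\hat\beta$.

For a nonrandom vector $b_0$, let $r_0,L_0,\widehat C_0,\mathrm{GCV}_0$ be the same quantities with $\hat\beta$ replaced by $b_0$ and $A$ by zero. They do not depend on $(P,\kappa)$, so they cancel when fits with the same smoother are compared.

### 2.3. Theoretical properties

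We use the following conditions.

(C1) The errors $U_i\sim N(0,\Sigma_U)$ and $\varepsilon_i\sim N(0,\sigma^2)$ are all independent, $\|\Sigma_U\|\le K$ and $K^{-1}\le\sigma^2\le K$. Either $\Sigma_U$ is known or $n/K\le m\le Kn$.

(C2) $S$ is nonrandom and $\|S\|\le K$.

(C3) $P$ is even and continuous, $P(0)=0$ and $P'(0+)\ge0$. On $(0,\infty)$ it is continuously differentiable and consists of at most $K$ quadratic pieces, with $-\varrho\le P''\le K$ and $|\varrho|\le K$.

(C4) $d\log(ep/d)\le Kn$.

For local linear smoothing with bandwidth $h$ and a bounded, compactly supported kernel, (C2) holds if the $Z_i$ are bounded, each window contains $O(nh)$ points, and the normalized local design matrices are uniformly nonsingular. The absolute row and column sums of $S$ are then bounded. Condition (C3) covers the Lasso, the elastic net, SCAD [9], MCP [21] and $P=0$. Condition (C4) allows $d=p\asymp n$, in which case no sparsity is imposed.

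Below, $1\le x\le n$ and $0<\eta\le1$ are arbitrary nonrandom numbers. When we say that a regular fit satisfies a bound with probability at least $1-\delta$, we mean that the event that it exists and violates the bound has probability at most $\delta$.

**2.1. Theorem.** *(Risk estimation) Assume (C1)–(C4), with arbitrary $X$ and $\mu$. Fix $b_0$ with $\|b_0\|_0\le d$ and $\|b_0\|\le K$. With probability at least $1-Ce^{-x}$, a regular fit satisfies*

$$|\widehat C-L|\le C\sqrt{nx} \tag{2.5}$$

*and*

$$|(\widehat C-\widehat C_0)-(L-L_0)|\le C(\eta\mathcal N+x/\eta), \tag{2.6}$$

*where $\mathcal N=\|\tilde W(\hat\beta-b_0)\|^2+n\|\hat\beta-b_0\|^2+k$.*

No statistic can improve the order $\sqrt n$ in (2.5). Indeed, the zero fit with $S=0$ has $L=\|\mu\|^2$, and the means $\mu$ and $(1+n^{-1/2})\mu$ cannot be distinguished consistently when $\|\mu\|^2=n$. If $\mathcal N=O_P(d)$, then (2.6) gives an error $O_P(\sqrt d)$. This is the exact order for the classical $C_p$ with $d$ error-free regressors.

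For random covariates with conditional covariance $\Sigma_X$, consider the generalized mean square error $\mathrm{GMSE}=(\hat\beta-\beta)^\top\Sigma_X(\hat\beta-\beta)$. We add one condition.

(C5) Model (1.1) holds with $\|\beta\|_0\le d$ and $\|\beta\|\le K$. Given $(Z_i,T_i)_{i\le n}$, the $X_i$ are independent Gaussian vectors, independent of the errors, with a common covariance $\Sigma_X$ whose eigenvalues lie in $[K^{-1},K]$. The conditional mean $M$ of the matrix $(W,Y)$ satisfies $\|RMu\|\le Kn^{1/4}\|u\|$ for $u\in\mathcal U\times\mathbb R$.

When the smoothing bias is uniformly $O(h^2)$, the last requirement follows from $nh^8=O(1)$. Thus undersmoothing is not needed.

**2.2. Theorem.** *(Generalized cross-validation) Assume (C1)–(C5), take $b_0=\beta$, and let $\eta\ge n^{-1/4}$. With probability at least $1-Ce^{-x}$, a regular fit with $t_2\ge n/K$ satisfies*

$$n\,|\mathrm{GCV}-\mathrm{GCV}_0-\mathrm{GMSE}|\le C\{\eta(n\,\mathrm{GMSE}+k)+x/\eta\}.$$

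Now let $\Theta$ be a nonrandom finite set of candidates $\theta=(S,P,\kappa)$, each satisfying (C1)–(C4) with the same $d$ and $K$. Minima are taken over the candidates that have a regular fit, and for GCV we also require $t_2\ge n/K$. We use the sparse eigenvalue events

$$\|Wu\|^2\le Kn\|u\|^2\quad\text{and}\quad\|\tilde Wu\|^2\ge n\|u\|^2/K\qquad\text{for all }u\in\mathcal U, \tag{2.7}$$

$$\|(\tilde W-U)u\|^2\ge n\|u\|^2/K\qquad\text{for all }u\in\mathcal U. \tag{2.8}$$

**2.3. Theorem.** *(Oracle inequalities) Each of the following holds outside an event of probability at most $C|\Theta|e^{-x}$.*

*(i) If $\hat\theta$ minimizes $\widehat C$, then $L(\hat\theta)\le\min_\theta L(\theta)+C\sqrt{nx}$.*

*(ii) Suppose that the candidates share one smoother, and that (1.1) holds with $\|\beta\|_0\le d$ and $\|\beta\|\le K$. Take $b_0=\beta$. On (2.7) and (2.8), a minimizer $\hat\theta$ of $\widehat C$ satisfies*

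$$L(\hat\theta)\le(1+\eta)\min_\theta L(\theta)+\eta L_0+Cx\log(ep)/\eta .$$

*(iii) Suppose that the candidates share one smoother, that (C5) holds, and that $\eta\ge Cn^{-1/4}\log(ep)$. On (2.7), a minimizer $\hat\theta$ of GCV satisfies*

$$\mathrm{GMSE}(\hat\theta)\le(1+\eta)\min_\theta\mathrm{GMSE}(\theta)+\frac{Cx\log(ep)}{n\eta}.$$

Part (i) covers the joint choice of the bandwidth, the penalty and the amount of correction. In (ii), $L_0$ is the loss of the smoother when $\beta$ is known, and it vanishes in a linear model with $S=0$. In (iii), suppose that (2.7) holds with probability tending to one, that $\log p=o(n^{1/4})$, and that $n\min_\theta\mathrm{GMSE}(\theta)/\{\log(ep)\log(2|\Theta|)\}\to\infty$ in probability. Then the ratio of the selected GMSE to the smallest GMSE tends to one.

The last theorem explains why we do not seek exact unbiasedness.

**2.4. Theorem.** *(No unbiased risk estimate) Assume (C1)–(C4). Let $\Sigma_U$ be known and positive definite, $P'(0+)>0$, and $\operatorname{rank}R\ge\min(2d,p)$. Let $\hat\beta$ be any bounded statistic that equals the regular fit whenever that fit exists. Then no integrable statistic $\mathcal T(W,Y)$ satisfies $\mathrm E\mathcal T=\mathrm EL$ for all $(X,\mu)$ in a nonempty open subset of $\mathbb R^{n\times(p+1)}$.*

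Hence no definition of degrees of freedom makes a $C_p$ statistic exactly unbiased for these estimators, even when $\sigma^2$ is known.

## 3. Issues in practical implementation

### 3.1. Computation

Both criteria need one $k\times k$ inverse and no refitting. The definition of $A$ gives

$$\mathrm{df}=k+\kappa n\tilde\gamma-n\sum_{j\in\mathcal A}A_{jj}P''(|\hat\beta_j|).$$

The three terms are the number of selected variables, the cost of the bias correction, and the cost of concavity.

If $\sigma^2$ is replaced by an estimate $\hat\sigma^2$, then $\widehat C$ changes by $O(n|\hat\sigma^2-\sigma^2|)$, whereas $\widehat C-\widehat C_0$ changes only by $O(k|\hat\sigma^2-\sigma^2|)$. GCV does not involve $\sigma^2$.

### 3.2. Existence of regular fits

For $d=p$, (2.2) is checked by an eigenvalue computation. It makes (2.1) strongly convex, so the minimizer is a regular fit. For $p\gg n$ a direct check is combinatorial, and the following standard sufficient conditions can be used; compare [11, 21].

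**3.1. Proposition.** *Assume (C1)–(C3), $\varrho\ge0$, $d\log(ep/d)+\|S\|_F^2=o(n)$ and $\|\mu\|^2=O(n)$. Suppose that, for fixed $c_0,C_0>0$ and all $u\in\mathcal U$,*

$$\|Xu\|^2\le C_0n\|u\|^2,\qquad \|RXu\|^2\ge(\varrho+c_0)n\|u\|^2 .$$

*Then, for $K$ large enough, the following hold with probability tending to one. The events (2.2), (2.7) and (2.8) occur. If also $\|\beta\|_0\le cd$, then the Lasso, SCAD and MCP have a regular fit at every level $\lambda=P'(0+)>2\|n^{-1}\tilde W^\top(\tilde Y-\tilde W\beta)+\kappa\hat\Sigma\beta\|_\infty$.*

The theorems themselves place no lower bound on $\lambda$.

## 4. Two examples

Let $S=0$ and let $\Sigma_U$ be known. With $\tau^2=\sigma^2+\hat q$ and $\gamma=\hat\gamma$, the criterion expands as

$$\widehat C=(\|r\|^2-n\tau^2)+2\tau^2\mathrm{df}+\gamma\{2(\|r\|^2-n\tau^2)+2\tau^2\mathrm{df}+\gamma\|r\|^2\}. \tag{4.1}$$

The first two terms resemble the classical $C_p$ applied to the corrected loss. We show that $\mathrm{df}$ cannot be replaced by $k$, and that the last term cannot be dropped. In both examples $\mu=0$, $\Sigma_U=I$, $P=0$ and $d=p$.

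*Example 1.* Let $\kappa=1$ and $X^\top X=anI$ for a fixed $a>0$, with $p\to\infty$ and $p/n\to0$. Then $W^\top W/n=(1+a)I+o_P(1)$ in operator norm. Hence $\mathrm{df}$ and $L/\sigma^2$ are both asymptotic to $p(1+a)/a$. If $\mathrm{df}$ is replaced by $k=p$, the first two terms of (4.1) exceed their value at the zero vector by

$$-\varepsilon^\top H\varepsilon+2\tau^2p=\sigma^2p\{2-(1+a)/a+o_P(1)\}.$$

For $a<1$ this is negative, so counting variables favors $p$ useless covariates over the true model. In contrast, (2.6) with $b_0=0$ gives $\widehat C-\widehat C_0=L\{1+o_P(1)\}$.

*Example 2.* Let $\kappa=0$, $X=0$ and $p/n\to y\in(0,1)$. Then $L=0$ and $\mathrm{df}=p$. The usual Wishart limits give

$$\|r\|^2/n\to\sigma^2(1-y),\qquad \gamma\to y/(1-y),\qquad \tau^2\to\sigma^2/(1-y).$$

Thus $\widehat C/n\to0$, as it should. Without the last term of (4.1), the limit would be $\sigma^2y^2/(1-y)$.

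## 5. Discussion

For regular fits under Gaussian errors, the two traces $\mathrm{df}$ and $\tilde\gamma$ answer the question on degrees of freedom raised in [19]. They allow the loss to be estimated at the same order of accuracy as in error-free regression, although the design is never observed.

Three restrictions remain. First, the proofs use Gaussian errors, and the GCV results also use Gaussian covariates. Second, without (2.2) the fit may jump between local minimizers, and jumps contribute degrees of freedom even in error-free regression [13]. Third, the oracle inequalities concern finite grids and estimation loss. They do not assert recovery of the true support.

## 6. Proofs

We begin with four lemmas. The first is a localized form of the Gaussian change of variables inequality; see [17] for the general theory.

**6.1. Lemma.** *Let $G$ be a standard Gaussian vector, and let $F$ be a $\Lambda$-Lipschitz vector field on a Borel set $\mathcal G$. Suppose that $\mathcal G$ has a finite Borel partition such that on each cell $F$ agrees with a field that is $C^1$ near that cell. Define $\nabla F$ cellwise, and put $\delta(F)=\langle G,F\rangle-\operatorname{tr}\nabla F$. For $0<a\le1/(2\Lambda)$ and $y>0$,*

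$$\Pr\{G\in\mathcal G,\ |\delta(F)|>a(\|F\|^2+\|\nabla F\|_F^2)+y/a\}\le2e^{-y}.$$

*Proof.* At density points of each cell, $\|\nabla F\|\le\Lambda$. For a square matrix $V$ with $\|V\|\le1/2$, the logarithmic series and the bound $|\operatorname{tr}V^j|\le\|V\|_F^2\|V\|^{j-2}$, $j\ge2$, give

$$\log\det(I-V)\ge-\operatorname{tr}V-\|V\|_F^2 .$$

The map $z\mapsto z-aF(z)$ is injective on $\mathcal G$. Let $\phi$ be the density of $G$. The area formula, applied on each cell, yields

$$1\ge\int_{\mathcal G}\phi(z-aF)\det(I-a\nabla F)\,dz\ge \mathrm E\,1_{\mathcal G}\exp\{a\delta(F)-a^2(\|F\|^2+\|\nabla F\|_F^2)\}.$$

Apply Markov's inequality, and repeat with $-F$. □

Write $D=(W,Y)=M+E$, where $M$ is nonrandom and the rows of $E$ are iid $N(0,\Omega)$ with $\|\Omega\|\le C$. For a fixed design, $M=(X,\mu)$, $E=(U,\varepsilon)$ and $\Omega=\operatorname{diag}(\Sigma_U,\sigma^2)$. Under (C5), $M$ is the conditional mean. A subscript $w$ selects the first $p$ columns of a data matrix, and $\Omega_w$ is the upper left $p\times p$ block of $\Omega$. Put

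$$v=(-\hat\beta^\top,1)^\top,\qquad v_0=(-b_0^\top,1)^\top,\qquad\Delta=\hat\beta-b_0 .$$

The norm bound for Gaussian matrices [18, Theorem 4.4.5], a union bound over supports and (C4) show that, with probability at least $1-Ce^{-n}$,

$$\|Eu\|\le C\sqrt n\|u\|\quad(u\in\mathcal U\times\mathbb R),\qquad \|U^*u\|\le C\sqrt n\|u\|\quad(u\in\mathcal U). \tag{6.1}$$

Statements about $U^*$ are omitted when $\Sigma_U$ is known. Let $\mathcal G$ be the set of $(E,U^*)$ for which (6.1) holds and a regular fit exists. It is semialgebraic, hence Borel. Since $x\le n$, it suffices to work on $\mathcal G$.

**6.2. Lemma.** *A regular fit is unique. On $\mathcal G$, $A$ is positive semidefinite and*

$$\|\hat\beta\|+n^{-1/2}\|r\|+\|\tilde WA^{1/2}\|+\sqrt n\|A^{1/2}\|\le C .$$

*Moreover, $\sqrt n\hat\beta$, $r$, $Ev$ and $U^*\hat\beta$ are $C$-Lipschitz on $\mathcal G$ in the Frobenius norm.*

*Proof.* Let $\Gamma=\tilde W^\top\tilde W-\kappa n\hat\Sigma$. Stationarity means that

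$$\tilde W^\top r+\kappa n\hat\Sigma\hat\beta=nz,\qquad z_j\in\partial P(\hat\beta_j), \tag{6.2}$$

where $\partial P(0)=[-P'(0+),P'(0+)]$. By (C3), subgradients $z,z^\circ$ at $b,b^\circ$ satisfy $(z-z^\circ)^\top(b-b^\circ)\ge-\varrho\|b-b^\circ\|^2$. Together with (2.2), this gives uniqueness.

For $u\in\mathcal U$, the quantity $u^\top\Gamma u-n\varrho\|u\|^2$ is at least $n\|u\|^2/K$, and at least $\|\tilde Wu\|^2-Cn\|u\|^2$. Therefore

$$u^\top\Gamma u-n\varrho\|u\|^2\ge c(\|\tilde Wu\|^2+n\|u\|^2). \tag{6.3}$$

This proves the claims about $A$. Multiply (6.2) by $\hat\beta^\top$ and use $z^\top\hat\beta\ge-\varrho\|\hat\beta\|^2$ to get

$$c(\|\tilde W\hat\beta\|^2+n\|\hat\beta\|^2)\le\|\tilde W\hat\beta\|\|\tilde Y\|.$$

This bounds $\hat\beta$ and $r$.

Now take a second point of $\mathcal G$, marked by $\circ$, at distance $\epsilon$ from the first. Put $u=\hat\beta-\hat\beta^\circ\in\mathcal U$. Then $r-r^\circ=R(D-D^\circ)v^\circ-\tilde Wu$. Subtracting the two versions of (6.2) gives

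$$u^\top\Gamma u-n\varrho\|u\|^2\le(\tilde Wu)^\top R(D-D^\circ)v^\circ+u^\top(\tilde W-\tilde W^\circ)^\top r^\circ+\kappa nu^\top(\hat\Sigma-\hat\Sigma^\circ)\hat\beta^\circ .$$

By (6.1), the right side is at most $C\epsilon(\|\tilde Wu\|+\sqrt n\|u\|)$. Hence $\|\tilde Wu\|+\sqrt n\|u\|\le C\epsilon$ by (6.3). This and (6.1) give all four Lipschitz bounds. □

We apply Lemma 6.1 to each of two blocks of data, holding the other fixed. To treat them together, we give the same symbols a meaning in each block.

* In the *main block*, $D,E,\Omega$ are as above and $B=R^\top R$. The pair $(N,Q)$ is one of $(RD,R)$, $(BD,B)$ and $(E,I)$. Under (C5) we also allow $(BM,0)$.
* In the *replicate block*, $D=E=(U^*,0)$, $\Omega=\operatorname{diag}(\Sigma_U,0)$, $B=-\vartheta I_m$ and $(N,Q)=(E,I)$.

In each case $N-QE$ is nonrandom, and the block enters (6.2) through $D_w^\top BDv$. Define

$$e=Ev,\quad g=BDv,\quad\gamma=\operatorname{tr}(\Omega_wA),\quad\tau^2=v^\top\Omega v,\quad t(N)=\operatorname{tr}Q-\operatorname{tr}(N_wAD_w^\top B),$$

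$$\mathcal I(N)=(Nv)^\top(e+\gamma g)-\tau^2t(N),\qquad \mathcal J(N)=\operatorname{tr}(E_w^\top N_wA)-\gamma t(N),$$

$$\mathcal I_0(N)=(Nv_0)^\top Ev_0-\tau_0^2\operatorname{tr}Q,\qquad \tau_0^2=v_0^\top\Omega v_0 .$$

Write $a\approx b$ if $|a-b|\le C(\eta\mathcal N+x/\eta)$. This relation absorbs errors of order $1$ and $\sqrt{\mathcal Nx}$. Since $k\le Kn$, it also absorbs errors of order $k\sqrt{x/n}$.

**6.3. Lemma.** *On $\mathcal G$, outside an event of probability $Ce^{-x}$, all the above choices satisfy*

$$|\mathcal I(N)|+|\mathcal J(N)|\le C\sqrt{nx},\qquad \mathcal I(N)\approx\mathcal I_0(N),\qquad\mathcal J(N)\approx0 .$$

*Proof.* By Lemma 6.2 and (6.1), the vector $Nv$ is $C$-Lipschitz and $\|Nv\|+\|g\|\le C\sqrt n$. Also,

$$\|N_wu\|\le C(\|\tilde Wu\|+\sqrt n\|u\|)\quad(u\in\mathcal U),\qquad \|N_wA^{1/2}\|+\|BD_wA^{1/2}\|\le C. \tag{6.4}$$

*Step 1: derivatives.* Partition $\mathcal G$ according to the support of $\hat\beta$, its signs, and the pieces of $P$ containing its nonzero coordinates. The number of cells is at most $(2Kep/d)^d\le e^{Cn}$. On each cell, the active equations in (6.2) form a nonsingular linear system. Thus $\hat\beta$ agrees there with a rational function of the data, whose differential in the current block is

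$$\mathrm d\hat\beta=A\{(\mathrm dE_w)^\top g+D_w^\top B(\mathrm dE)v\}. \tag{6.5}$$

By (6.4), $\sqrt n\|\mathrm d\hat\beta\|+\|N_w\mathrm d\hat\beta\|\le C\|\mathrm dE\|_F$.

*Step 2: the identity for $\mathcal I$.* Write $E=G\Omega^{1/2}$ with $G$ standard Gaussian. Put $f=Nv$ and $F=fv^\top\Omega^{1/2}$. Then $\langle G,F\rangle=f^\top e$ and

$$\operatorname{tr}\nabla F=\sum_{i,j}\frac{\partial\{f_i(\Omega v)_j\}}{\partial E_{ij}} .$$

Let $\omega$ consist of the first $p$ coordinates of $\Omega v$. From (6.5),

$$\sum_j\frac{\partial(\Omega v)_j}{\partial E_{ij}}=-\gamma g_i-(BD_wA\omega)_i,\qquad \sum_{i,j}(\Omega v)_j\frac{\partial f_i}{\partial E_{ij}}=\tau^2t(N)-g^\top N_wA\omega .$$

Consequently

$$\delta(F)=\mathcal I(N)+f^\top BD_wA\omega+g^\top N_wA\omega=\mathcal I(N)+O(1).$$

The field $F$ is $C$-Lipschitz, because $\|f\|\le C\sqrt n$ and $v$ is $Cn^{-1/2}$-Lipschitz. Its differential factors through $(\mathrm df,\mathrm d\hat\beta)$ and so has rank at most $Cn$. Hence $\|F\|_F^2+\|\nabla F\|_F^2\le Cn$. Lemma 6.1 with $a=c\sqrt{x/n}$ and $y=x$ gives $|\mathcal I(N)|\le C\sqrt{nx}$.

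*Step 3: comparison with $b_0$.* The affine field $F_0=Nv_0v_0^\top\Omega^{1/2}$ is $C$-Lipschitz and has $\delta(F_0)=\mathcal I_0(N)$. We have

$$F-F_0=\{f(v-v_0)^\top+N(v-v_0)v_0^\top\}\Omega^{1/2},$$

so $\|F-F_0\|_F^2\le C\mathcal N$ by (6.4). The differential of the expression in braces is the sum of

$$(\mathrm df)(v-v_0)^\top+Q(\mathrm dE)(v-v_0)v_0^\top\qquad\text{and}\qquad f(\mathrm dv)^\top+N(\mathrm dv)v_0^\top .$$

As linear maps, the first has rank at most $Cn$ and norm at most $C\|\Delta\|$. The second has rank at most $k$ and norm at most $C$. Thus $\|\nabla(F-F_0)\|_F^2\le C\mathcal N$. Lemma 6.1 with $a=c\eta$ and $y=x$ gives $\mathcal I(N)\approx\mathcal I_0(N)$.

*Step 4: the identity for $\mathcal J$.* For a fixed support this is a resolvent identity of the type used for information-plus-noise matrices [7]. Since $A$ jumps between cells, we prove it on each cell and take a union bound.

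Fix a cell, and let $F=n(N_wA,0)\Omega^{1/2}$. For two points of the cell, with $V=E_w-E_w^\circ$,

$$N_wA-N_w^\circ A^\circ=QVA^\circ-N_wA(D_w^\top BV+V^\top BD_w^\circ)A^\circ .$$

So $F$ is $C$-Lipschitz by (6.4). It depends on only $k$ columns of $E$, which gives $\|\nabla F\|_F^2\le Cnk$. Also $\|F\|_F^2\le Cnk$. For $j\le p$, differentiation gives

$$\frac{\partial(N_wA\Omega_w)_{ij}}{\partial E_{ij}}=(Q-N_wAD_w^\top B)_{ii}(A\Omega_w)_{jj}-(N_wA)_{ij}(BD_wA\Omega_w)_{ij}.$$

Summing over $i$ and $j$, we obtain

$$n^{-1}\delta(F)=\mathcal J(N)+\operatorname{tr}\{(N_wA)^\top BD_wA\Omega_w\}=\mathcal J(N)+O(k/n).$$

Apply Lemma 6.1 with $a=c\eta$ and with $y=Cn$ large enough for a union bound over all cells. Outside an event of probability $2e^{-n}$, this gives $|\mathcal J(N)|\le C(\eta k+1/\eta)$. Repeating the argument with $\eta=\sqrt{x/n}$ gives the remaining bound. □

**6.4. Lemma.** *Let $\gamma_U=\operatorname{tr}(\Sigma_UA)$ and $q=\hat\beta^\top\Sigma_U\hat\beta$. Whenever the bounds of Lemma 6.3 hold,*

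$$n|\hat\gamma-\gamma_U|+n|\hat q-q|\le C\sqrt{nx},\qquad n(\hat\gamma-\gamma_U)\approx0,\qquad n(\hat q-q)\approx nb_0^\top(\hat\Sigma-\Sigma_U)b_0 .$$

*Proof.* There is nothing to prove if $\Sigma_U$ is known. Otherwise use the replicate block, in which $g=-\vartheta e$ and $t(E)=m(1+\vartheta\tilde\gamma)$. Since $1-\vartheta\hat\gamma=(1+\vartheta\tilde\gamma)^{-1}$,

$$\mathcal J(E)=m(1+\vartheta\tilde\gamma)(\hat\gamma-\gamma_U),$$

$$\mathcal I(E)=m(1+\vartheta\tilde\gamma)(\hat q-q)+\vartheta m(\hat\gamma-\gamma_U)\hat\beta^\top\hat\Sigma\hat\beta .$$

The first identity gives the claims about $\hat\gamma$. Since $0\le\tilde\gamma\le Ck/n$ and $|\mathcal I(E)|\le C\sqrt{nx}$, the second gives

$$m(\hat q-q)=\mathcal I(E)+O\big(k\sqrt{x/n}+|\mathcal J(E)|\big).$$

Finally, $\mathcal I_0(E)=mb_0^\top(\hat\Sigma-\Sigma_U)b_0$ and $m\asymp n$. □

From now on the symbols refer to the main block, so $g=R^\top r$, $t(RD)=t_1$ and $t(BD)=t_2$. By Lemma 6.2,

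$$\gamma,\hat\gamma=O(k/n),\qquad t_1=\operatorname{tr}R+O(k),\qquad t_2=\operatorname{tr}B+O(k). \tag{6.6}$$

**Proof of Theorem 2.1.** Here $\gamma=\gamma_U$, $\tau^2=\sigma^2+q$ and $e=\varepsilon-U\hat\beta$. Hence $L=\|r-e\|^2$. Put

$$C^*=\|r+\gamma g\|^2+\tau^2(n-2t_1-2\gamma t_2).$$

Since $t(E)=n-\gamma t_2-\mathcal J(BD)$, the definitions give

$$\begin{aligned}
\mathcal I(RD)&=r^\top e+\gamma r^\top g-\tau^2t_1,\\
\mathcal I(BD)&=g^\top e+\gamma\|g\|^2-\tau^2t_2,\\
\mathcal I(E)&=\|e\|^2+\gamma g^\top e-\tau^2\{n-\gamma t_2-\mathcal J(BD)\}.
\end{aligned}$$

These combine into the exact identity

$$C^*-L=2\mathcal I(RD)-\mathcal I(E)+\gamma\mathcal I(BD)+\tau^2\mathcal J(BD). \tag{6.7}$$

By (6.6), we also have

$$\widehat C-C^*=(n-2\operatorname{tr}R)(\hat q-q)+O(n|\hat\gamma-\gamma|+k|\hat q-q|). \tag{6.8}$$

Lemmas 6.3 and 6.4 now prove (2.5).

The terms $\gamma\mathcal I(BD)$ and $k|\hat q-q|$ are $O(k\sqrt{x/n})$. So (6.7), (6.8) and the same lemmas give

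$$\widehat C-L\approx2\mathcal I_0(RD)-\mathcal I_0(E)+(n-2\operatorname{tr}R)\,b_0^\top(\hat\Sigma-\Sigma_U)b_0 .$$

Expanding $L_0=\|r_0-Ev_0\|^2$ shows that the right side equals $\widehat C_0-L_0$. This proves (2.6). □

**Proof of Theorem 2.2.** Now $E$ includes the random part of $X$, so

$$\tau^2=\sigma^2+\mathrm{GMSE}+q,\qquad\tau_0^2=\sigma^2+\beta^\top\Sigma_U\beta .$$

By (C5) and (6.1), $\mathcal N\le C(n\,\mathrm{GMSE}+k)$. Since $\eta\ge n^{-1/4}$, the relation $\approx$ absorbs errors of order $kn^{-1/4}$. Using (C5) and Lemma 6.2,

$$\gamma t_2=\mathrm{df}-\operatorname{tr}\{(RM_w)^\top\tilde WA\}-\mathcal J(BD)\approx\mathrm{df},\qquad \mathcal I(BM)=e^\top BMv+O(kn^{-1/4}).$$

From $r=RMv+Re$ we get $\|r\|^2=g^\top e+e^\top BMv+\|RMv\|^2$. Since $\|g\|^2/t_2\le C$, it follows that

$$t_2(\mathrm{GCV}+\hat q-\tau^2)\approx\Xi:=\mathcal I(BD)+\mathcal I(BM)+\|RMv\|^2 .$$

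We have $|\Xi|\le C\sqrt{nx}$ and $\big|\|RMv\|^2-\|RMv_0\|^2\big|\le C\sqrt n\|\Delta\|$. Lemma 6.3 therefore gives

$$\Xi\approx\mathcal I_0(BD)+\mathcal I_0(BM)+\|RMv_0\|^2=\|r_0\|^2-\tau_0^2\operatorname{tr}B .$$

Because $\operatorname{tr}B\ge t_2\ge n/K$, (6.6) gives $n/t_2=n/\operatorname{tr}B+O(k/n)$. Thus

$$n(\mathrm{GCV}+\hat q-\tau^2)\approx n(\mathrm{GCV}_0+\beta^\top\hat\Sigma\beta-\tau_0^2).$$

Substitute the expressions for $\tau^2$ and $\tau_0^2$, and apply Lemma 6.4. □

**Proof of Theorem 2.3.** Part (i) follows from (2.5) and a union bound.

For (ii) and (iii), put $\ell=\log(ep)$. We first show that on $\mathcal G$ and (2.7), outside an event of probability $Ce^{-x}$,

$$k\le C(\ell n\|\Delta\|^2+x). \tag{6.9}$$

Condition on $(X,U,U^*)$, and regard $F=W\Delta$ as a field in $\varepsilon/\sigma$. It is $C$-Lipschitz, and its derivative has rank at most $k$. By (6.5), $\delta(F)=\varepsilon^\top W\Delta/\sigma-\sigma\,\mathrm{df}$. On (2.7) we have $A_{\mathcal{AA}}^{-1}\preceq C\tilde W_{\mathcal A}^\top\tilde W_{\mathcal A}$, so $\mathrm{df}\ge ck$. Lemma 6.1 with a small constant $a$ gives

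$$k\le C(|\varepsilon^\top W\Delta|+n\|\Delta\|^2+x).$$

The vector $W\Delta$ lies in the span of $W\beta$ and the columns of $W_{\mathcal A}$. By the chi-square tail bound and a union bound over all sets $\mathcal A$, the projection of $\varepsilon$ on this span has squared norm at most $C(k\ell+x)$, with probability at least $1-Ce^{-x}$. Hence $|\varepsilon^\top W\Delta|\le C\sqrt n\|\Delta\|\sqrt{k\ell+x}$, and (6.9) follows.

For (ii), the vectors $r-e$ and $r_0-Ev_0$ differ by $-(\tilde W-U)\Delta$. So (2.8) gives $n\|\Delta\|^2\le2K(L+L_0)$. With (6.9), this yields $\mathcal N\le C\{\ell(L+L_0)+x\}$. Apply (2.6) with $c\eta/\ell$ in place of $\eta$. After a union bound, every candidate satisfies

$$|(\widehat C-\widehat C_0)-(L-L_0)|\le\tfrac\eta4(L+L_0)+Cx\ell/\eta .$$

Since $\widehat C(\hat\theta)\le\widehat C(\theta)$,

$$(1-\eta/4)L(\hat\theta)\le(1+\eta/4)L(\theta)+\eta L_0/2+Cx\ell/\eta,$$

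which proves (ii).

For (iii), (6.9) gives $k\le C(\ell n\,\mathrm{GMSE}+x)$. Theorem 2.2 with $c\eta/\ell$ in place of $\eta$ then gives

$$|\mathrm{GCV}-\mathrm{GCV}_0-\mathrm{GMSE}|\le\tfrac\eta4\mathrm{GMSE}+Cx\ell/(n\eta)$$

for every candidate. The same comparison completes the proof. □

**Proof of Theorem 2.4.** We show that the only possible unbiased estimator is a generalized function with a singular part. A related smoothness obstruction, for functions of a normal mean, is given in [14].

Let $\phi_M$ be the density of $D$, and put $\partial^\Omega_{ij}=\sum_l\Omega_{jl}\,\partial/\partial D_{il}$. Then $M_{ij}\phi_M=(D_{ij}+\partial^\Omega_{ij})\phi_M$. Since $L=\|Mv-SDv\|^2$, we have $\mathrm EL=\langle\mathcal T_0,\phi_M\rangle$ for the tempered distribution

$$\mathcal T_0=\sum_{i,j,l}(D_{ij}-\partial^\Omega_{ij})(D_{il}-\partial^\Omega_{il})(v_jv_l)-2\sum_{i,j}(D_{ij}-\partial^\Omega_{ij})\{v_j(SDv)_i\}+\|SDv\|^2 .$$

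Suppose that $\mathcal T$ is unbiased for $M$ near $M_0$. The Fourier–Laplace transform of $(\mathcal T-\mathcal T_0)\phi_{M_0}$ is analytic in a tube around the imaginary subspace, and it vanishes in a real neighborhood of zero. It therefore vanishes on the tube. Hence $\mathcal T=\mathcal T_0$ as distributions, and $\mathcal T_0$ is a locally integrable function. We show that this is false.

Let $\lambda=P'(0+)$. By the rank condition, we can choose $W$ so that the columns of $\tilde W$ have equal norms and any $\min(2d,p)$ of them are linearly independent. Multiply $W$ by a large constant, and set $Y=n\lambda W_{\cdot1}/\|\tilde W_{\cdot1}\|^2$, where $W_{\cdot1}$ is the first column. At this point (2.2) holds strictly, $\tilde W_{\cdot1}^\top\tilde Y=n\lambda$, and $|\tilde W_{\cdot j}^\top\tilde Y|<n\lambda$ for $j>1$. By (6.2), the regular fit in a neighborhood of this point has $\hat\beta_j=0$ for $j>1$ and

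$$\hat\beta_1=\psi_+/\chi,\qquad \psi=W_{\cdot1}^\top BY-n\lambda,\qquad \chi=\|\tilde W_{\cdot1}\|^2-\kappa n\Sigma_{U,11}+nP''(0+)>0 .$$

In this neighborhood $v$ is Lipschitz and $v_1^2$ has a Lipschitz gradient. The only singular contribution to $\mathcal T_0$ is therefore that of

$$-2\sum_i\partial^\Omega_{i1}\partial^\Omega_{i,p+1}(\psi_+/\chi).$$

We have $\partial^\Omega_{i1}\psi=\Sigma_{U,11}(BY)_i$ and $\partial^\Omega_{i,p+1}\psi=\sigma^2(BW_{\cdot1})_i$. So $\mathcal T_0$ is locally a bounded function plus the measure on the hypersurface $\{\psi=0\}$ with surface density

$$-\frac{2\sigma^2\Sigma_{U,11}\,W_{\cdot1}^\top B^2Y}{\chi\,\|\nabla\psi\|}.$$

At the chosen point, $W_{\cdot1}^\top B^2Y=n\lambda\|BW_{\cdot1}\|^2/\|\tilde W_{\cdot1}\|^2>0$. The singular measure is nonzero, which is a contradiction. □

**Proof of Proposition 3.1.** Gaussian concentration, nets and a union bound over supports [18, Chapter 4] give, uniformly over unit vectors $u\in\mathcal U$,

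$$\|SUu\|=o_P(\sqrt n),\qquad (RXu)^\top Uu=o_P(n),$$

$$n^{-1}\|Uu\|^2=u^\top\Sigma_Uu+o_P(1),\qquad u^\top\hat\Sigma u=u^\top\Sigma_Uu+o_P(1).$$

Since $\tilde W=RX+U-SU$ and $\|Y\|^2=\|\mu\|^2+n\sigma^2+o_P(n)$, the events (2.2), (2.7) and (2.8) follow.

Let $s=\|\beta\|_0$. By (2.2), the objective (2.1) has a minimizer $b$ over $\{\|b\|_0\le d\}$. Put $u=b-\beta$. The three penalties are $\lambda$-Lipschitz and satisfy $P(t)\ge\lambda|t|-\varrho t^2/2$. Comparing the objective at $b$ and $\beta$ gives

$$\|u\|^2/(2K)\le\tfrac32\lambda\sqrt s\,\|u\| .$$

If $b_j\ne0=\beta_j$, stationarity in coordinate $j$ gives $|(\Gamma u)_j|/n+\varrho|u_j|\ge\lambda/2$. By (2.7) and (6.1), there are at most $C\|u\|^2/\lambda^2\le Cs$ such coordinates. Thus $\|b\|_0<d$ when $s\le cd$. Every coordinate of $b$ can then be varied without violating the constraint, so $b$ is a stationary point of (2.1). □
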